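# A Short Proof of Spectral Degeneration for Canonical Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yao (2026) described the spectra of bidirectional and causal softmax attention for a diagonal score matrix with nonnegative, nonincreasing entries. Suppose that the $\ell$ scores avoid $\log\ell$ by a diverging margin, and that the fraction above $\log\ell$ tends to $c$. Then the eigenvalue and singular-value distributions converge to $c\delta_1+(1-c)\delta_0$. We give short proofs of their four spectral theorems, including all error rates, using only the min–max principle and its textbook consequences. Bidirectional attention agrees with a diagonal matrix on vectors of zero sum, so no characteristic equation is needed. For causal attention $A$, the rows of $I-A$ are orthogonal. This one fact gives the spike estimates and both universal singular-value bounds. It also improves the latter from $1/(3i)\le\sigma_i(A)\le\sqrt5$ to $1/(2i)\le\sigma_i(A)\le2$, where both constants are optimal.

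## 1 Introduction

A self-attention layer mixes tokens through a row-stochastic matrix, obtained by applying softmax to each row of a score matrix. The spectrum of this matrix records which directions the layer keeps and which it suppresses. Softmax is nonlinear and its output is generally not symmetric, so the spectrum is rarely available in explicit form.

Li and Yao (2026) introduced a *canonical model* in which it can be analyzed. They replace the score matrix by the diagonal matrix of its singular values. These are split into *spikes*, well above $\log\ell$, and a *bulk*, well below it. Their main result, spectral degeneration, consists of four theorems, which treat eigenvalues and singular values with and without a causal mask. We reprove all four under the same assumptions.

**Without the mask.** The attention matrix fixes the constant vector, and agrees with a diagonal matrix $D$ on its orthogonal complement. Its other eigenvalues are therefore those of a symmetric matrix, the compression of $D$ to that complement. Rounding the entries of $D$ to zero or one then gives both spectral profiles from a single $2\times2$ block.

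**With the mask.** The causal singular values are the most delicate part of the result. They become easy after subtracting the matrix from the identity. Whatever the diagonal scores are, row $i$ of $I-A$ is a multiple of
$$
(\underbrace{-1,\dots,-1}_{i-1},\ i-1,\ 0,\dots,0).
$$
These vectors are mutually orthogonal. Thus we know exactly how far each leading block of $A$ is from the identity in operator norm.

**Main contributions.**

- We obtain reality, strict interlacing and the limiting profile of the bidirectional eigenvalues from one symmetric compression. Repeated scores need no separate multiplicity count.
- We obtain the universal upper bound, the universal lower bound and both spike estimates for causal attention from one orthogonality relation. This requires neither Hardy's inequality nor a matrix inverse, and gives optimal universal constants.
- We state every finite-length estimate with explicit constants.

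## 2 Related work

**Spectra of attention.** Dong et al. (2021) study loss of rank with depth. Nait Saada et al. (2025) and Hayase et al. (2026) study attention spectra at random initialization. Chen et al. (2026) identify a logarithmic critical scale for scores in another tractable model.

**The canonical model.** The model and Theorems 1–4 below are due to Li and Yao (2026), apart from the improved and explicit constants. We know of no other proof of these theorems. We use their diagonal-plus-rank-one decomposition and their picture of spike rows as selectors and bulk rows as averages. Our proof of Theorem 1 is a compact implementation of that picture, and Theorem 3 follows from triangularity, as it does in their paper.

The substantive simplifications concern Theorems 2 and 4. Li and Yao approach the first through a characteristic equation, and prove the second with constants $1/3$ and $\sqrt5$. This comparison rests on the statements and proof descriptions in their main text. We have not consulted the proofs in their appendix, and routine steps may coincide. None of their results is assumed here.

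**Averaging matrices.** At zero scores, causal attention is a finite section of the Cesàro matrix $C$; see, for example, Chowdhury (2026). Brown, Halmos and Shields (1965) observed that $(I-C)(I-C)^\top$ is diagonal and deduced $\|C\|\le2$. Ross (2022, Theorem 5.1) gives an account. The orthogonal vectors involved are the classical Helmert contrasts (Lancaster, 1965). We borrow this idea, and add two observations: diagonal scores only rescale these vectors, and applying the identity to leading blocks also gives lower bounds. Restricting a quadratic form to a hyperplane, as we do for Theorem 2, is likewise classical (Golub, 1973).

## 3 Main result

### 3.1 Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Singular values $\sigma_i$ and real eigenvalues $\lambda_i$ are listed in nonincreasing order. For an $\ell\times\ell$ matrix $A$, put
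$$
\mu_A^{\mathrm{sv}}=\frac1\ell\sum_{i=1}^\ell\delta_{\sigma_i(A)},\qquad
\mu_A^{\mathrm{eig}}=\frac1\ell\sum_{i=1}^\ell\delta_{\lambda_i(A)}.
$$

**Assumption 1 (Canonical model).** The score matrix is $\Sigma=\operatorname{diag}(s_1,\dots,s_\ell)$, where $s_1\ge\dots\ge s_\ell\ge0$ may depend on $\ell$. The bidirectional and causal attention matrices are
$$
A_{\mathrm b}=\operatorname{softmax}_{\mathrm{row}}(\Sigma),\qquad
A_{\mathrm c}=\operatorname{softmax}_{\mathrm{row}}(\Sigma+M),
$$
with $M_{ij}=-\infty$ for $j>i$ and $M_{ij}=0$ otherwise.

**Assumption 2 (Spectral separation).** There are $k=k(\ell)\in\{0,\dots,\ell\}$, $f=f(\ell)\to\infty$ and $g=g(\ell)\to\infty$ such that, for large $\ell$,
$$
e^{s_i}\ge\ell f\quad(i\le k),\qquad e^{s_i}\le\ell/g\quad(i>k).
$$

These are the inequalities in Assumption 2 of Li and Yao. Their further condition $g=o(\ell)$ is not needed. Every finite-length estimate stated under Assumption 2 holds as soon as these inequalities hold and $f,g\ge1$. Set
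$$
c_\ell=\frac k\ell,\qquad
\varepsilon_\ell=\max\Big\{\frac1f,\frac1g\Big\},\qquad
\theta_\ell=\frac{k}{\ell f}\le\frac1f.
$$

### 3.2 Bidirectional attention

Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^\top/\ell$. Comparing off-diagonal entries and row sums gives
$$
A_{\mathrm b}=D+(I-D)J,\qquad D=\operatorname{diag}(d_i),\qquad
d_i=\frac{e^{s_i}-1}{e^{s_i}+\ell-1}. \tag{1}
$$
Here $1>d_1\ge\dots\ge d_\ell\ge0$. For $\ell>1$, equation (1) also gives $d_i=(\ell(A_{\mathrm b})_{ii}-1)/(\ell-1)$, so bounds in terms of $d_i$ can be read from the diagonal of $A_{\mathrm b}$.

**Theorem 1 (Bidirectional singular values).** Let Assumptions 1 and 2 hold, and let $A=A_{\mathrm b}$.

1. **Profile.** For $x\in[0,1]$, define
$$
\alpha_\pm(x)=\frac{\sqrt{4-3x}\pm\sqrt x}{2}=\sqrt{1-\frac x2\pm\sqrt{x-\frac34x^2}}.
$$
For $1\le k<\ell$, put
$$
\sigma^*=\big(\alpha_+(c_\ell),\underbrace{1,\dots,1}_{k-1},\alpha_-(c_\ell),\underbrace{0,\dots,0}_{\ell-k-1}\big).
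$$
Put $\sigma^*=(1,0,\dots,0)$ for $k=0$ and $\sigma^*=(1,\dots,1)$ for $k=\ell$. Then $|\sigma_i(A)-\sigma_i^*|\le\varepsilon_\ell$ for all $i$. In particular, $\sigma_i(A)\le\varepsilon_\ell$ for $i\ge k+2$.

2. **Leading values.** If $k<\ell$, then $\max_{i\le k+1}|\sigma_i(A)-1|\le\varepsilon_\ell+\sqrt{c_\ell}$. This tends to zero when $k=o(\ell)$.

3. **Degeneration.** If $c_\ell\to c$, then $\mu_A^{\mathrm{sv}}$ converges weakly to $c\delta_1+(1-c)\delta_0$.

**Theorem 2 (Bidirectional eigenvalues).** Let Assumption 1 hold, and let $A=A_{\mathrm b}$. In parts 2 and 3, let Assumption 2 hold as well.

1. **Interlacing.** The eigenvalues are real and lie in $[0,1]$, and $\lambda_1(A)=1$. For $2\le i\le\ell$,
$$
\lambda_i(A)=d_i\ \text{ if }d_i=d_{i-1},\qquad
d_i<\lambda_i(A)<d_{i-1}\ \text{ if }d_i<d_{i-1}.
$$

2. **Profile.** We have
$$
\begin{aligned}
1-1/f\le d_i&\le\lambda_i(A)\le d_{i-1}<1 &&(2\le i\le k),\\
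0\le d_i&\le\lambda_i(A)\le d_{i-1}\le1/g &&(k+2\le i\le\ell).
\end{aligned}
$$
If $k<\ell$, then $|\lambda_{k+1}(A)-(1-c_\ell)|\le\varepsilon_\ell$. Hence the first $k+1$ eigenvalues tend uniformly to one when $k=o(\ell)$.

3. **Degeneration.** If $c_\ell\to c$, then $\mu_A^{\mathrm{eig}}$ converges weakly to $c\delta_1+(1-c)\delta_0$.

**Remark 1 (Bounded bulk).** If $s_i\le B$ for all $i>k$, with $B\ge0$, then $1/g$ may be replaced by $(e^B-1)/\ell$ in both theorems, including in $\varepsilon_\ell$.

The proofs are in Appendix B.

### 3.3 Causal attention

Put $Z_i=e^{s_i}+i-1$, so that $Z_i\ge i$. Row $i$ of $A_{\mathrm c}$ is
$$
Z_i^{-1}(\underbrace{1,\dots,1}_{i-1},\ e^{s_i},\ 0,\dots,0). \tag{2}
$$

**Theorem 3 (Causal eigenvalues).** Let Assumption 1 hold, and let $A=A_{\mathrm c}$. Then
$$
\lambda_i(A)=\frac{e^{s_i}}{e^{s_i}+i-1},\qquad \lambda_1(A)=1,\qquad
\frac1i\le\lambda_i(A)\le\frac{e^{s_i}}i.
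$$
Thus $\lambda_i(A)=\Theta(1/i)$ on any set of indices with uniformly bounded scores. If Assumption 2 also holds, we have the following.

1. **Spikes.** For $i\le k$, $0\le1-\lambda_i(A)\le\theta_\ell$.

2. **Degeneration.** If $c_\ell\to c$, then $\mu_A^{\mathrm{eig}}$ converges weakly to $c\delta_1+(1-c)\delta_0$.

**Theorem 4 (Causal singular values).** Let Assumption 1 hold, and let $A=A_{\mathrm c}$. For every $\ell$,
$$
\frac1{2i}\le\sigma_i(A)\le\|A\|\le2\qquad(1\le i\le\ell). \tag{3}
$$
If Assumption 2 also holds, we have the following.

1. **Spikes.** If $k\ge1$, then $\sigma_k(A)\ge1-\theta_\ell$. On the $(k-1)$-dimensional space of zero-sum vectors supported on $\{1,\dots,k\}$,
$$
(1-\theta_\ell)\|v\|\le\|Av\|\le(1+\theta_\ell)\|v\|.
$$

2. **Degeneration.** If $c_\ell\to c$, then $\mu_A^{\mathrm{sv}}$ converges weakly to $c\delta_1+(1-c)\delta_0$.

3. **Bounded bulk.** Suppose that $s_i\le B$ for all $i>k$, with $B\ge0$ independent of $\ell$. For $1\le m\le\ell-k$,
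$$
\sigma_{k+m}(A)\le\min\left\{2,\ \ e^B\,\frac{\ell-k-m+1}{k+m},\ \ \sqrt{\frac{e^B(1+\log\ell)}m}\right\}.
$$
For every $t>0$,
$$
\#\{i>k:\sigma_i(A)>t\}\le\frac{e^B(1+\log\ell)}{t^2}.
$$
In particular, $\sigma_{k+m_\ell}(A)\to0$ whenever $m_\ell\le\ell-k$ and $m_\ell/\log\ell\to\infty$.

Since $1+\log\ell\le2\log(\ell+1)$, part 3 gives the bulk estimates of Li and Yao with their constant $C_B$ equal to $2e^B$. The proofs are in Appendix C.

**Remark 2 (Optimal constants).** At zero scores, $\|A_{\mathrm c}\|\to2$ and $\ell\,\sigma_\ell(A_{\mathrm c})\to1/2$. Neither constant in (3) can therefore be improved uniformly in $i$ and $\ell$.

### 3.4 Comparing the two masks

The same estimates recover the contrast that Li and Yao found in the stable rank, $\operatorname{srank}(A)=\|A\|_{\mathrm F}^2/\|A\|^2$.

**Corollary 1 (Stable ranks).** Let Assumptions 1 and 2 hold with $k$ fixed, and suppose that $s_i\le B$ for $i>k$, with $B\ge0$ fixed. Then $\operatorname{srank}(A_{\mathrm b})\to k+1$, whereas for large $\ell$
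$$
\tfrac14\log\ell\le\operatorname{srank}(A_{\mathrm c})\le k+e^B(1+\log\ell).
$$

Appendix D proves Remark 2 and Corollary 1. Neither is used in the proofs of Theorems 1–4.

## 4 Conclusion

In the canonical model, spectral degeneration under separation follows from two exact structures. Bidirectional attention agrees with a diagonal matrix on zero-sum vectors, and causal attention differs from the identity by a matrix with orthogonal rows. Both depend on the scores being diagonal, so we make no claim about general score matrices. We have also not revisited Li and Yao's supplementary results on entropy-based ranks and other activations.

## Appendix A. Standard facts

We use the min–max principle and three of its consequences (Horn and Johnson, 2013, §§4.2–4.3; 1991, §§3.1 and 3.3).

- **(F1)** Let $X$ be symmetric on an $n$-dimensional Euclidean space. If the subspaces $E$ and $F$ have dimensions $j$ and $n-j+1$, then
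$$
\min_{x\in E,\ \|x\|=1}x^\top Xx\ \le\ \lambda_j(X)\ \le\max_{x\in F,\ \|x\|=1}x^\top Xx.
$$
- **(F2)** We have $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$. The same holds for eigenvalues if $X$ and $Y$ are symmetric.
- **(F3)** If $Y$ is a submatrix of $X$, then $\sigma_j(X)\ge\sigma_j(Y)$.
- **(F4)** If $\operatorname{rank}(X-Y)\le r$, then $\sigma_{r+m}(X)\le\sigma_m(Y)\le\|Y\|_{\mathrm F}/\sqrt m$.

Put $p_i=1$ for $i\le k$ and $p_i=0$ for $i>k$, and let $P=\operatorname{diag}(p_i)$. If $c_\ell\to c$, then for real numbers $x_i$ depending on $\ell$,
$$
\sum_{i=1}^\ell(x_i-p_i)^2=o(\ell)
\quad\text{implies}\quad
\frac1\ell\sum_{i=1}^\ell\delta_{x_i}\to c\delta_1+(1-c)\delta_0\ \text{ weakly}. \tag{4}
$$
Indeed, by Cauchy–Schwarz, the averages of a bounded Lipschitz function over the $x_i$ and over the $p_i$ differ by $o(1)$.

## Appendix B. Proofs for bidirectional attention

Here $A=A_{\mathrm b}$.

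### B.1 Proof of Theorem 1

Separation gives
$$
1-d_i\le\ell e^{-s_i}\le\frac1f\quad(i\le k),\qquad
d_i\le\frac{e^{s_i}-1}\ell\le\frac1g\quad(i>k). \tag{5}
$$
Replace $D$ by $P$ in (1) to obtain $A_*=P+(I-P)J$. Since $I-J$ is an orthogonal projection,
$$
\|A-A_*\|=\|(D-P)(I-J)\|\le\|D-P\|\le\varepsilon_\ell. \tag{6}
$$

For $k=0$ we have $A_*=J$, and for $k=\ell$ we have $A_*=I$. In these cases parts 1 and 2 follow from (6) and (F2).

Let $1\le k<\ell$. The map $A_*$ keeps the spike coordinates of a vector and replaces each bulk coordinate by the overall mean. It therefore fixes zero-sum vectors supported on the spikes, and annihilates zero-sum vectors supported on the bulk. The normalized indicators of the spikes and the bulk form an orthonormal basis of the plane orthogonal to these two spaces. Evaluating $A_*$ on them shows that $A_*$ is orthogonally similar to
$$
I_{k-1}\oplus T\oplus0_{\ell-k-1},\qquad
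T=\begin{pmatrix}1&0\\ \sqrt{c_\ell(1-c_\ell)}&1-c_\ell\end{pmatrix}. \tag{7}
$$
The singular values $a\ge b$ of $T$ satisfy $a^2+b^2=2-c_\ell$ and $ab=1-c_\ell$. Hence $a+b=\sqrt{4-3c_\ell}$ and $a-b=\sqrt{c_\ell}$, so they are $\alpha_\pm(c_\ell)$. Also $a\ge T_{11}=1$, and therefore $b\le1$. Thus $\sigma^*$ lists the singular values of $A_*$ in order, and both $a$ and $b$ lie within $a-b=\sqrt{c_\ell}$ of one. Parts 1 and 2 again follow from (6) and (F2).

For every $k$, the list $\sigma^*$ differs from $(p_i)$ in at most two places, and by at most one in each. Part 3 follows from part 1 and (4). ∎

### B.2 Proof of Theorem 2

By (1), $A\mathbf 1=\mathbf 1$, and $Ax=Dx$ for $x\perp\mathbf 1$. Relative to $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, therefore,
$$
A=\begin{pmatrix}1&*\\0&D_0\end{pmatrix}, \tag{8}
$$
where $D_0$ is the symmetric operator on $\mathbf 1^\perp$ with quadratic form $\sum_jd_jx_j^2$. Its eigenvalues lie in $[0,1)$. So $A$ has real spectrum, $\lambda_1(A)=1$, and $\lambda_i(A)=\lambda_{i-1}(D_0)$ for $i\ge2$.

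Let $E$ and $F$ consist of the zero-sum vectors supported on $\{1,\dots,i\}$ and on $\{i-1,\dots,\ell\}$, respectively. Their dimensions are $i-1$ and $\ell-i+1$, so (F1) gives
$$
d_i\le\min_{x\in E,\ \|x\|=1}\sum_jd_jx_j^2\ \le\ \lambda_i(A)\ \le\max_{x\in F,\ \|x\|=1}\sum_jd_jx_j^2\le d_{i-1}.
$$
If $d_i<d_{i-1}$, equality at the left end would force a minimizer to be $\pm e_i$. Equality at the right end would force a maximizer to be $\pm e_{i-1}$. A coordinate vector does not have zero sum, so both inequalities are strict. This proves part 1. Together with (5), it also proves the two chains of inequalities in part 2.

The matrix $A_*$ also has the form (8), with the compression $P_0$ of $P$ in place of $D_0$. The eigenvalues of $P_0$ lie in $[0,1]$, and $\|D_0-P_0\|\le\|D-P\|\le\varepsilon_\ell$. By (F2),
$$
|\lambda_i(A)-\lambda_i(A_*)|\le\varepsilon_\ell\qquad(1\le i\le\ell).
$$
By (7) and the two endpoint cases, $\lambda_i(A_*)=p_i$, except that $\lambda_{k+1}(A_*)=1-c_\ell$ when $k<\ell$. This completes part 2, and (4) gives part 3. ∎

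Both proofs use $g$ only through (5), which proves Remark 1.

## Appendix C. Proofs for causal attention

Here $A=A_{\mathrm c}$, $\lambda_i=\lambda_i(A)$ and $\sigma_i=\sigma_i(A)$.

### C.1 Proof of Theorem 3

The matrix $A$ is triangular. Its diagonal entries $e^{s_i}/Z_i=1/(1+(i-1)e^{-s_i})$ are nonincreasing, so they are the ordered eigenvalues. The inequalities $i\le Z_i\le ie^{s_i}$ give $1/i\le\lambda_i\le e^{s_i}/i$.

Under separation, $1-\lambda_i=(i-1)/Z_i\le\theta_\ell$ for $i\le k$. For $i>k$ we have $\lambda_i\le\min\{1,\ell/(gi)\}$, and hence
$$
\tau:=\sum_{i>k}\lambda_i\le\int_0^\ell\min\Big\{1,\frac\ell{gx}\Big\}\,dx=\ell\,\frac{1+\log g}{g}=o(\ell). \tag{9}
$$
Thus $\sum_i(\lambda_i-p_i)^2\le\sum_i|\lambda_i-p_i|\le k\theta_\ell+\tau=o(\ell)$, and (4) applies. ∎

### C.2 Proof of Theorem 4

**Universal bounds and spikes.** By (2), row $j$ of $I-A$ is
$$
Z_j^{-1}(\underbrace{-1,\dots,-1}_{j-1},\ j-1,\ 0,\dots,0).
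$$
This row has zero sum, and every later row is constant on its support. The rows are therefore orthogonal. The operator norm of a matrix with orthogonal rows is its largest row length. So the leading $i\times i$ block $A_i$ of $A$ satisfies
$$
\rho_i:=\|I-A_i\|=\max_{j\le i}\frac{\sqrt{j(j-1)}}{Z_j}.
$$
By (F3) and (F2),
$$
\sigma_i\ge\sigma_i(A_i)\ge1-\rho_i,\qquad \|A\|\le1+\rho_\ell. \tag{10}
$$
Since $Z_j\ge j$, we have $\rho_i\le\sqrt{1-1/i}\le1-1/(2i)$. This proves (3).

Under separation, $Z_j\ge\ell f$ for $j\le k$. Hence, for $k\ge1$, $\rho_k\le\theta_\ell$, and (10) gives $\sigma_k\ge1-\theta_\ell$. If $v$ has zero sum and is supported on $\{1,\dots,k\}$, then (2) gives $(Av)_j=0$ for $j>k$. Therefore $\|Av-v\|\le\rho_k\|v\|\le\theta_\ell\|v\|$, which proves part 1.

**Degeneration.** Row $i$ of $A$ is a probability vector whose largest entry is $\lambda_i$, so
$$
\sum_jA_{ij}^2\le\lambda_i. \tag{11}
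$$
Thus $\|A\|_{\mathrm F}^2\le k+\tau$. By part 1 and (9),
$$
\sum_i(\sigma_i-p_i)^2=\|A\|_{\mathrm F}^2-2\sum_{i\le k}\sigma_i+k\le\tau+2k\theta_\ell=o(\ell).
$$
Now (4) gives part 2.

**Bounded bulk.** Here $\lambda_i\le e^B/i$ for $i>k$, so $\tau\le e^B(1+\log\ell)$. The first bound in the minimum is (3). The other two are applications of (F4).

Put $j=k+m$ and set the first $j-1$ columns of $A$ to zero. By triangularity, what remains is a square block of size $\ell-j+1$, with entries in $[0,\lambda_j]$. Hence
$$
\sigma_j\le(\ell-j+1)\lambda_j\le e^B\,\frac{\ell-j+1}j.
$$
If we instead set the first $k$ rows to zero, what remains has squared Frobenius norm at most $\tau$, by (11). Hence $\sigma_{k+m}\le\sqrt{\tau/m}$.

Finally, if $N\ge1$ indices $i>k$ have $\sigma_i>t$, then $t<\sigma_{k+N}\le\sqrt{\tau/N}$. So $N\le\tau/t^2$, which completes part 3. ∎

## Appendix D. Optimal constants and stable ranks

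**Proof of Remark 2.** At zero scores, $A_{\mathrm c}$ is the leading $\ell\times\ell$ block $C_\ell$ of the infinite matrix $C_{ij}=\mathbf 1_{\{j\le i\}}/i$. This matrix has norm exactly $2$ on square-summable sequences (Brown, Halmos and Shields, 1965). Finitely supported sequences are dense, so $\|C_\ell\|\to2$.

For the lower constant, take $\ell\ge2$ and $m=\lfloor\sqrt\ell\rfloor$. Put $y_j=(-1)^j$ for $\ell-m\le j\le\ell$, and $y_j=0$ otherwise. Let $x_j=jy_j-(j-1)y_{j-1}$. Then $C_\ell x=y$, and $|x_j|=2j-1\ge2(\ell-m)$ for the last $m$ indices. Therefore
$$
\sigma_\ell(C_\ell)\le\frac{\|y\|}{\|x\|}\le\frac{\sqrt{m+1}}{2(\ell-m)\sqrt m}=\frac{1+o(1)}{2\ell}.
$$
The matching lower bound is (3). ∎

**Proof of Corollary 1.** By Theorem 1, the first $k+1$ singular values of $A_{\mathrm b}$ tend to one. By (1), $A_{\mathrm b}-(I-P)D$ has rank at most $k+1$. Hence (F4) and (5) bound each remaining singular value by $(e^B-1)/\ell$. Their squares sum to $O(1/\ell)$, so $\operatorname{srank}(A_{\mathrm b})\to k+1$.

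Row $i$ of $A_{\mathrm c}$ is a probability vector on $i$ positions, so its squared length is at least $1/i$. With (11), this gives
$$
\log\ell\le\|A_{\mathrm c}\|_{\mathrm F}^2\le k+e^B(1+\log\ell).
$$
Finally, $A_{\mathrm c}\mathbf 1=\mathbf 1$ and (3) give $1\le\|A_{\mathrm c}\|\le2$. ∎
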